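# Minimax Regret in Matrix Games with Hidden Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider repeated zero-sum games whose payoffs are inner products of feature vectors of norm at most one. The features may have any dimension and are hidden from the players. Known features allow constant regret, whereas arbitrary bounded $m\times n$ games have deterministic minimax regret $\Theta(\sqrt{\log m\log n})$ in a wide range of parameters. We prove that, with hidden features, the minimax regret of deterministic learning dynamics is

$$
\Theta\left(\min\left\{\frac{T}{\log(T+1)},\ \sqrt{\frac{\log m\log n}{\log\log(mn)}},\ \log n\right\}\right)
$$

for all $m\ge n\ge2$ and every horizon $T$. Over long horizons, hidden features therefore save only a factor $\sqrt{\log\log n}$ in square games, but they remove all dependence on the larger action set in unbalanced games. When the numbers of actions are unrestricted, the minimax social regret is $(\pi+o(1))T/\log T$. We also determine the optimal duality gap after $N$ matrix-vector queries in large games. In particular, accuracy $\varepsilon$ in $d\times d$ games takes $\Theta(\log d/\sqrt\varepsilon)$ queries for a wide range of $\varepsilon$, whereas general games have exponent $2/3$. Our main technical contribution is a way to exploit the features without estimating them: we learn a model of the matrix by Gaussian elimination and count its errors with a determinant.

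## 1 Introduction

This paper concerns learning in matrix games. Two players with $m$ and $n$ actions choose mixed strategies for $T$ rounds without knowing the payoff matrix $A$. After each round, they see the expected payoffs of their actions against the opponent's strategy. Each player wants small regret, and the sum of the regrets determines how close the average strategies are to equilibrium.

For entries in $[-1,1]$, optimistic Hedge has regret $O(\log(mn))$ (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Tuning it to both action counts gives $O(\sqrt{\log m\log n})$ (Tsuchiya, 2025). Recently, Tsuchiya (2026) proved a matching lower bound for all deterministic learning dynamics, over a wide range of $m$ and $n$.

The square games in that lower bound have a simple structure. As we explain in Section 4, they are obtained from the game "guess the larger number" with about $\log n$ numbers, by repeating and linearly combining its actions. Consequently, after division by $O(\log\log n)$, their payoffs take the form

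$$
A(i,j)=\langle p_i,q_j\rangle,\qquad \|p_i\|_2\le1,\quad\|q_j\|_2\le1. \tag{1}
$$

If each player is given the feature vectors of its own actions, games of the form (1) are easy: optimistic gradient descent in feature space has regret $O(1)$ (Rakhlin and Sridharan, 2013). The hard games thus have short features that the players cannot see. This leads us to ask:

> *How much regret does a feature representation save when the players know only that it exists?*

**Contributions of this paper.** We determine the minimax regret of deterministic learning dynamics for the games (1), up to absolute constants and for all $m$, $n$, and $T$ (Theorem 1). For long horizons, it is $\Theta(\log d/\sqrt{\log\log d})$ when $m=n=d$. It is $O(\log n)$ however large $m$ is. For example, when $\log m=\sqrt n$, the minimax regret drops from $\Theta(n^{1/4}\sqrt{\log n})$ for general games to $\Theta(\log n)$. The players need not know the lengths of the features in advance (Corollary 1).

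We also give matching bounds on the duality gap attainable with $N$ matrix-vector queries (Theorem 2). They show that hidden features lower the query exponent from $2/3$ to $1/2$ (Corollary 2). For unrestricted numbers of actions, we find the leading constant in both problems, which is $\pi$ (Theorem 3).

The upper bounds rest on two ideas. First, we predict feedback with a model of $A$ and perform one step of Gaussian elimination whenever a prediction fails. The errors then multiply to a determinant, which (1) bounds even though the algorithm never computes a factorization. Second, errors are measured in norms that change with the strategies. We dampen each probability when it exceeds its previous maximum, so that one measure of logarithmic mass dominates the whole sequence of weights.

For the lower bounds, we run the construction of Tsuchiya (2026) in an asymmetric cube. This makes the construction last longer, and its cost in feature length turns out to be additive rather than multiplicative.

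**Related work.** Hazan et al. (2016) study adversarial prediction with experts that have a hidden low-dimensional embedding, and they ask about bounds in terms of the max norm. Foster et al. (2017) give max-norm bounds for a supervised version of that problem. These works concern one learner facing an adversary. To our knowledge, the minimax regret under (1) has not been studied for two players learning together.

For general matrix games, $O(\sqrt{\log m\log n}/\varepsilon)$ queries suffice (Nemirovski, 2004), and so do $\tilde O(\varepsilon^{-2/3})$ queries (Karmarkar et al., 2026). The exponent $2/3$ is optimal (Kornowski and Shamir, 2026); see Wu and Fang (2026) for randomized lower bounds.

The closest algorithmic work is Karmarkar et al. (2025). We borrow their principle that each mirror-prox step either makes progress or improves a model of the matrix. Their Theorem 1.5 gives exponent $1/2$ on Euclidean balls under a trace-norm bound. Their reduction from simplices to Euclidean subproblems, however, already has an $\varepsilon^{-2/3}$ term in its iteration bound. The determinant and damping arguments let us work on the simplices directly.

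"Guess the larger number" is a known obstruction to minimax theorems (Hanneke et al., 2021). Assos et al. (2023) bound the running time of a double-oracle method by extracting such a subgame from its iterates, and Section 6.1 uses this idea. Other borrowed tools are credited where they appear.

## 2 Problem Setting and Preliminaries

This section defines the games, the learning dynamics, and the query model. Let $[n]=\{1,\dots,n\}$, let $\Delta_n$ be the probability simplex, let $\mathbf 1$ be the all-one vector, and let $e_i$ be a standard basis vector. Inequalities and maxima between vectors are coordinatewise. We write $L_m=\log m$ and $L_n=\log n$ for natural logarithms. All constants in asymptotic notation are absolute.

We assume $m\ge n\ge2$. The case $m<n$ follows by replacing $A$ with $-A^\top$.

**Setup.** In round $t$, the players choose $(x_t,y_t)\in\Delta_m\times\Delta_n$, and the feedback is $(Ay_t,A^\top x_t)$. Their regrets are

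$$
\mathsf{Reg}^x_T=\max_{x^*\in\Delta_m}\sum_{t=1}^T\langle x^*-x_t,Ay_t\rangle,\qquad
\mathsf{Reg}^y_T=\max_{y^*\in\Delta_n}\sum_{t=1}^T\langle y_t-y^*,A^\top x_t\rangle .
$$

Their sum is the *social regret*. The *duality gap* of a pair is

$$
\mathsf{Gap}(x,y)=\max_i(Ay)(i)-\min_j(A^\top x)(j)\ge0 .
$$

The social regret equals $T$ times the gap of the average pair, so it is nonnegative. Both individual regrets and the social regret are at most $\sum_t\mathsf{Gap}(x_t,y_t)$.

**Hidden features.** The factorization norm, or max norm, is

$$
\gamma_2(A)=\min\Bigl\{\max_i\|p_i\|_2\cdot\max_j\|q_j\|_2:\ A(i,j)=\langle p_i,q_j\rangle\text{ for all }i,j\Bigr\}.
$$

The games (1) form its unit ball $\mathcal H_{m,n}\subseteq[-1,1]^{m\times n}$. This class includes every game whose payoff is a positive definite kernel with diagonal at most one.

The norm $\gamma_2$ is invariant under transposition and is at most the largest Euclidean norm of a row. If the rows of $U$ and $V$ have $\ell_1$-norms at most $\alpha$ and $\beta$, respectively, then the definition gives

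$$
\gamma_2(UBV^\top)\le\alpha\beta\,\gamma_2(B). \tag{2}
$$

**Learning dynamics.** We use the model of Tsuchiya (2026). A *deterministic learning dynamic* chooses $(x_t,y_t)$ as a function of $m,n,T$ and the earlier strategies and feedback of both players. Define

$$
R_T(m,n)=\inf_{\text{dynamics}}\ \sup_{A\in\mathcal H_{m,n}}\max\{\mathsf{Reg}^x_T,\mathsf{Reg}^y_T\}.
$$

Define $R^{\rm soc}_T(m,n)$ in the same way with the social regret. Then $R_T^{\rm soc}\le2R_T$.

**Query algorithms.** A deterministic query algorithm adaptively submits pairs of strategies, receives their feedback, and outputs a pair. Let $G_N(m,n)$ be the minimax gap of the output over $\mathcal H_{m,n}$ after $N$ queries.

A pair is *known* if each of its strategies is a convex combination of strategies already queried. The feedback of a known pair can be computed without another query. Ties in our algorithms are broken by fixed rules.

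## 3 Main Results

This section states our bounds, beginning with the regret. Let

$$
\Psi(m,n)=\min\left\{\sqrt{\frac{\log m\log n}{\log\log(mn)}},\ \log n\right\}.
$$

**Theorem 1.** *For all $m\ge n\ge2$ and $T\ge1$, both $R_T(m,n)$ and $R_T^{\rm soc}(m,n)$ are*

$$
\Theta\left(\min\left\{\frac{T}{\log(T+1)},\ \Psi(m,n)\right\}\right).
$$

The proof is completed in Section 7. There we also show that one dynamic can benefit from short features whenever they exist, while retaining the guarantee of optimistic Hedge.

**Corollary 1.** *There is a deterministic learning dynamic whose regrets, for every $A\in[-1,1]^{m\times n}$ and every $T$, are*

$$
O\Bigl(\min\bigl\{(1+\gamma_2(A))\,\Psi(m,n),\ \sqrt{\log m\log n}\bigr\}\Bigr).
$$

We next consider equilibrium computation, where there are again three regimes.

**Theorem 2.** *For all $m\ge n\ge2$ and $N\ge1$,*

$$
G_N(m,n)=O\left(\min\left\{\frac1{\log(N+1)},\ \frac{\log n}{N},\ \frac{\log m\log n}{N^2}\right\}\right),
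$$

*and the bound is attained by an algorithm that outputs a known pair. If $(N+1)^4\le n$, a matching lower bound holds.*

**Corollary 2.** *There is a constant $c>0$ such that, for all sufficiently large $d$ and all $\varepsilon\in[d^{-1/3},\,c/\log\log d]$, the deterministic query complexity of finding a pair with gap at most $\varepsilon$ on $\mathcal H_{d,d}$ is $\Theta(\log d/\sqrt\varepsilon)$.*

Both statements are proved in Section 6. When the numbers of actions are unrestricted, our bounds also agree in their leading constants, as shown in Section 7.

**Theorem 3.** *For every $N\ge1$,*

$$
\frac{\pi}{\log(N+2)+\pi}\le\sup_{m,n}G_N(m,n)\le\frac{\pi}{\log(1+N/2)}.
$$

*Moreover, $\sup_{m,n}R^{\rm soc}_T(m,n)=(\pi+o(1))\,T/\log T$ as $T\to\infty$.*

## 4 Construction of the Payoff Matrix

This section proves the following proposition, from which all our lower bounds follow. Define

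$$
\varphi(k)=\left[\frac{\log(k+1)}\pi+\Bigl(1+\frac{2k}{L_m}\Bigr)\Bigl(1+\frac{2k}{L_n}\Bigr)\right]^{-1}.
$$

Since $m\ge n$,

$$
\frac1{\varphi(k)}=O\left(\log(k+1)+\frac{k}{L_n}+\frac{k^2}{L_mL_n}\right). \tag{3}
$$

**Proposition 1.** *Let $k\ge1$ be an integer with $k^4\le n$. Then $R_T^{\rm soc}(m,n)\ge k\varphi(k)$ for every $T\ge k$, and $G_{k-1}(m,n)\ge\varphi(k)$.*

We first construct vectors orthogonal to the strategies played so far. We then use them to disguise "guess the larger number" and bound the norm of the resulting matrix.

### 4.1 Vectors in an asymmetric cube

The next lemma extends Lemma 3 of Tsuchiya (2026), which uses the cube $[-1,1]^m$.

**Lemma 1.** *Let $\kappa>0$, $m>k^2(1+1/\kappa)^k$, and $u_0=\mathbf 1$. Given $x_1,\dots,x_k\in\Delta_m$ one at a time, we can choose each $u_t\in[-\kappa,1]^m$ from $x_1,\dots,x_t$ alone so that:*

1. *$\langle x_s,u_t\rangle=0$ whenever $1\le s\le t\le k$.*
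2. *Each sequence $u_0(i),\dots,u_k(i)$ is either constantly $1$ or has the form $1,\dots,1,\xi,0,\dots,0$ with $\xi\in[-\kappa,1)$.*
3. *Some coordinate $i_*$ is constantly $1$.*

*Proof.* Start with $I_0=[m]$. In round $t$, consider the polytope of vectors in $[-\kappa,1]^m$ that vanish outside $I_{t-1}$ and are orthogonal to $x_1,\dots,x_t$. Let $u_t$ be a vertex that maximizes the sum of the coordinates, and put $I_t=\{i\in I_{t-1}:u_t(i)=1\}$. The first two properties are immediate.

The polytope contains $0$, so the coordinates of $u_t$ have a nonnegative sum. If $r$ coordinates in $I_{t-1}$ exceed $-\kappa$, it follows that $r\ge\kappa(|I_{t-1}|-r)$. At a vertex, at most $t$ coordinates in $I_{t-1}$ lie strictly between $-\kappa$ and $1$. Hence

$$
|I_t|\ge r-t\ge\frac{|I_{t-1}|}{1+1/\kappa}-t .
$$

Iterating gives $|I_k|\ge m(1+1/\kappa)^{-k}-k^2>0$. ∎

Set $u_{k+1}=0$, and let $U$ be the $m\times(k+1)$ matrix whose $s$-th column is $u_{s-1}-u_s$. Row $i_*$ of $U$ is $e_{k+1}$. Every row is either $e_{k+1}$ or

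$$
e_s+\xi(e_{s+1}-e_s)\qquad\text{for some }s\in[k],\ \xi\in[-\kappa,1). \tag{4}
$$

Define $v_t$, $j_*$, and $V$ in the same way for the $y$-player, with a parameter $\kappa'$. Let $S$ be the $(k+1)\times(k+1)$ matrix with $S(s,t)=\operatorname{sign}(s-t)$. Our payoff matrix will be a multiple of $USV^\top$.

In this notation, the matrix in Theorem 1 of Tsuchiya (2026) is $UBV^\top$ with $\kappa=\kappa'=1$, where $B$ equals $-1/3$ above the diagonal and $0$ elsewhere.

### 4.2 The factorization norm

Applying (2) directly would multiply $\gamma_2(S)$ by about $\kappa\kappa'$. The next lemma shows that this term can be added instead. The estimate of $\gamma_2(S)$ in its proof is classical (see Mathias, 1993).

**Lemma 2.** *We have $\gamma_2(USV^\top)\le\frac2\pi\log(k+1)+2(1+\kappa)(1+\kappa')$.*

*Proof.* Put $K=k+1$ and $\omega_r=(2r-1)\pi/K$ for $r\in[K]$. For integers $1\le l<K$,

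$$
\cot(\omega_r/2)\sin(l\omega_r)=\sum_{j=0}^{l-1}\bigl(\cos(j\omega_r)+\cos((j+1)\omega_r)\bigr).
$$

Since $\sum_r\cos(j\omega_r)=0$ for $0<j<K$, we obtain

$$
S(s,t)=\frac1K\sum_{r=1}^K\cot(\omega_r/2)\sin((s-t)\omega_r).
$$

Each matrix $(\sin((s-t)\omega_r))_{s,t}$ has unit features in the plane. Using the symmetry of $|\cot|$ about $\pi/2$ and $\cot\theta\le1/\theta$ on $(0,\pi/2]$, we get

$$
\gamma_2(S)\le\frac4\pi\sum_{r:\,2r-1<K}\frac1{2r-1}\le\frac2\pi\log K+\frac4\pi .
$$

Let $W$ be the $k\times K$ matrix with rows $e_{s+1}-e_s$. A row (4) with $\xi\ge0$ is a probability vector. We can therefore write $U=U_0+U_1W$, where the rows of $U_0$ and $U_1$ have $\ell_1$-norms at most $1$ and $\kappa$. Similarly, $V=V_0+V_1W$.

Row $s$ of $WS$ is $e_s+e_{s+1}$. Each row of $WSW^\top$ has at most two nonzero entries, both of absolute value one. Thus $WS$, $SW^\top=-(WS)^\top$, and $WSW^\top$ all have norm at most $\sqrt2$. Expanding the product and applying (2) gives

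$$
\gamma_2(USV^\top)\le\gamma_2(S)+\sqrt2(\kappa+\kappa'+\kappa\kappa'),
$$

which implies the claim. ∎

### 4.3 Proof of Proposition 1

Take $\kappa=2k/L_m$ and $\kappa'=2k/L_n$. Then $k^2(1+1/\kappa)^k<k^2\sqrt m\le m$, and likewise for $n$, so Lemma 1 applies to both players. The final matrix will be

$$
A=c\,USV^\top,\qquad c=\varphi(k)/2.
$$

It belongs to $\mathcal H_{m,n}$ by Lemma 2.

Fix a deterministic dynamic. In round $t\le k$, let it select $(x_t,y_t)$, and then choose $u_t$ and $v_t$. We claim that these choices already determine the feedback of the final matrix.

Whatever happens later, the vector $\beta=V^\top y_t$ has $\beta(s)=0$ for $s>t$, by orthogonality. Its first $t$ coordinates depend only on $y_t,v_0,\dots,v_t$, and they sum to $\langle v_0-v_t,y_t\rangle=1$. Therefore $(S\beta)(s)=1$ for every $s>t$, and

$$
Ay_t=c\sum_{s\le t}(S\beta)(s)\,(u_{s-1}-u_s)+c\,u_t .
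$$

The right-hand side is available in round $t$, and the same argument applies to $A^\top x_t$. We give this feedback to the dynamic. By induction on $t$, the dynamic produces the same first $k$ rounds when it is run on the fixed matrix $A$.

Row $i_*$ of $U$ and row $j_*$ of $V$ both equal $e_{k+1}$. Hence

$$
A^\top e_{i_*}=c(\mathbf 1-v_k)\ge0,\qquad Ae_{j_*}=-c(\mathbf 1-u_k)\le0 .
$$

It follows that $\langle e_{i_*},Ay_t\rangle-\langle x_t,Ae_{j_*}\rangle$ is nonnegative in every round and equals $2c=\varphi(k)$ for $t\le k$. Summing over $t$ proves the regret bound.

For a query algorithm, apply the construction to the dynamic that plays its $k-1$ queries followed by its output. The output then has gap at least $\varphi(k)$. ∎

## 5 Tools for the Upper Bounds

This section develops the tools shared by our two main algorithms. For a vector $\nu$ with positive coordinates, write

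$$
\|b\|_\nu^2=\sum_j\frac{b(j)^2}{\nu(j)}.
$$

Increasing $\nu$ decreases this norm. Lemma 3 limits how often a model can fail in terms of the mass $\|\nu\|_1$, and Lemma 4 will keep that mass logarithmic.

### 5.1 Counting the errors of a model

A *model* is a matrix $M\in\mathbb R^{m\times n}$ that starts at zero. Suppose that $\sigma=a^\top(A-M)b\ne0$. A *pivot on $(a,b)$*, with *error* $\sigma$, is the update

$$
M\leftarrow M+\frac1\sigma\,(A-M)b\,a^\top(A-M).
$$

It requires only $Ab$ and $A^\top a$. This is Wedderburn's rank reduction (see Chu et al., 1995). The entries of $M$ may become large, but we will never need to bound them.

**Lemma 3.** *Fix $A\in\mathcal H_{m,n}$ and a positive $\nu\in\mathbb R^n$. There are numbers $\chi_1,\chi_2,\ldots\ge0$ with $\sum_K\chi_K\le\mathrm e\|\nu\|_1$ such that the following holds. Consider any $K\ge1$ successive pivots starting from $M=0$, on pairs $(a_r,b_r)$ with errors $\sigma_r$, and any $\tau>0$.*

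1. *If $\sigma_r^2\ge\tau\|a_r\|_1^2\|b_r\|_\nu^2$ for all $r$, then $\tau\le\chi_K$.*
2. *If $\mu\in\mathbb R^m$ is positive and $|\sigma_r|\ge\tau\|a_r\|_\mu\|b_r\|_\nu$ for all $r$, then $K\tau\le\sqrt{\|\mu\|_1\|\nu\|_1}$.*

*Proof.* Write $A=PQ^\top$, where all rows of $P$ and $Q$ have Euclidean norm at most one. The matrix

$$
Z=\operatorname{diag}(\nu)^{1/2}QQ^\top\operatorname{diag}(\nu)^{1/2}
$$

is positive semidefinite and has trace at most $\|\nu\|_1$. Let $\zeta_1\ge\zeta_2\ge\cdots$ be its eigenvalues, padded with zeros, and set $\chi_K=(\zeta_1\cdots\zeta_K)^{1/K}$. Carleman's inequality (Hardy et al., 1952) states that $\sum_K\chi_K\le\mathrm e\sum_r\zeta_r$. The arithmetic–geometric mean inequality also gives $\chi_K\le\|\nu\|_1/K$.

Let $C=(a_r^\top Ab_s)_{r,s\in[K]}$. After the first pivot, the matrix $(a_r^\top(A-M)b_s)_{r,s\ge2}$ is the Schur complement of the entry $C(1,1)=\sigma_1$. By induction, $\det C=\prod_r\sigma_r\ne0$.

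Let $X$ and $Y$ have columns $P^\top a_r$ and $Q^\top b_r$, so that $C=X^\top Y$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$
\prod_r\sigma_r^2\le\det(X^\top X)\det(Y^\top Y). \tag{5}
$$

Let $B$ have columns $\operatorname{diag}(\nu)^{-1/2}b_r$, and let the columns of $O$ be an orthonormal basis of their span. Then

$$
\det(Y^\top Y)=\det(B^\top ZB)=\det(O^\top ZO)\det(B^\top B)\le\chi_K^K\prod_r\|b_r\|_\nu^2, \tag{6}
$$

by eigenvalue interlacing and Hadamard's inequality.

Hadamard's inequality also gives $\det(X^\top X)\le\prod_r\|a_r\|_1^2$. Together with (5) and (6), this proves part 1. The argument for (6), applied to $P$ and $\mu$, gives $\det(X^\top X)\le(\|\mu\|_1/K)^K\prod_r\|a_r\|_\mu^2$. Together with $\chi_K\le\|\nu\|_1/K$, this proves part 2. ∎

### 5.2 Damping at the running maximum

Our algorithms maintain weights $w\in\Delta_n$ and their coordinatewise running maximum $h$, both initially $\mathbf 1/n$. Given proposed weights $w^+>0$, define $\mathsf{Damp}(w^+,h)=(w',h')$ by

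$$
w'(j)=\min\Bigl\{c\,w^+(j),\ \sqrt{c\,w^+(j)h(j)}\Bigr\},\qquad h'=\max\{h,w'\},
$$

where $c>0$ is the unique number for which $w'\in\Delta_n$. Thus $w\le h\le\mathbf 1$ at all times.

For a comparator $y^*\in\Delta_n$, define the potential

$$
\Phi(y^*;w,h)=\mathrm{KL}(y^*,w)+\sum_jy^*(j)\log\frac1{h(j)}+\|h\|_1-1,
$$

where $\mathrm{KL}(p,q)=\sum_jp(j)\log(p(j)/q(j))$. Initially $\Phi\le2L_n$, and always $\Phi\ge\|h\|_1-1\ge0$.

The next lemma shows that damping pays for the growth of $h$. It is related in spirit to the negative regret terms of Agarwal et al. (2017) and the pathwise Doob inequalities of Acciaio et al. (2013).

**Lemma 4.** *For every $y^*\in\Delta_n$, we have $\Phi(y^*;w',h')\le\Phi(y^*;w^+,h)$.*

*Proof.* Checking the cases $cw^+(j)\le h(j)$ and $cw^+(j)>h(j)$ shows that $w'(j)=c\,w^+(j)h(j)/h'(j)$. Therefore

$$
\Phi(y^*;w',h')-\Phi(y^*;w^+,h)=\|h'\|_1-\|h\|_1-\log c .
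$$

The same identity gives

$$
\log c=\mathrm{KL}(w',w^+)+\sum_jw'(j)\log\frac{h'(j)}{h(j)} .
$$

Whenever $h'(j)>h(j)$, we have $w'(j)=h'(j)$, so the $j$-th summand is at least $h'(j)-h(j)$. The other summands vanish. Hence $\log c\ge\|h'\|_1-\|h\|_1$. ∎

### 5.3 Inequalities for the relative entropy

For distributions $p$ and $q>0$, we use

$$
\|p-q\|_\nu^2\le2\,\mathrm{KL}(p,q)\qquad\text{if }p,q\le\nu, \tag{7}
$$

$$
p\le2q+\xi\qquad\text{for some }\xi\ge0\text{ with }\|\xi\|_1=\mathrm{KL}(p,q). \tag{8}
$$

To verify them, put $\xi(j)=p(j)\log(p(j)/q(j))-p(j)+q(j)$. Taylor's theorem gives $\xi(j)\ge(p(j)-q(j))^2/(2\nu(j))$, which proves (7). The inequality $r\log r-r+1\ge r-2$ proves (8).

We also use the standard mirror-prox inequality (Nemirovski, 2004). Let $D$ be a positive multiple of $\mathrm{KL}$ on a simplex, or a sum of two such divergences on a product of simplices, and let $w>0$. Suppose that $w^+$ minimizes $\langle\ell,\cdot\rangle+D(\cdot,w)$ over the whole domain. Suppose that $z$ minimizes $\langle\hat\ell,\cdot\rangle+D(\cdot,w)$ over a closed convex subset containing $w$ and $w^+$. Then $z$ and $w^+$ are positive, and every $z^*$ in the domain satisfies

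$$
\langle\ell,z-z^*\rangle\le D(z^*,w)-D(z^*,w^+)+\langle\ell-\hat\ell,z-w^+\rangle-D(w^+,z)-D(z,w). \tag{9}
$$

This follows by adding the three-point inequality for $w^+$, tested at $z^*$, to the one for $z$, tested at $w^+$.

## 6 Proof of Theorem 2

This section gives one algorithm for each term of Theorem 2. Throughout, $A\in\mathcal H_{m,n}$.

### 6.1 A bound independent of both action sets

**Lemma 5.** *There is one adaptive sequence of queries that, after every number $N\ge1$ of queries, yields a known pair with gap at most $\pi/\log(1+N/2)$.*

*Proof.* Choose $(x_1,y_1)$ arbitrarily. For $t\ge2$, let $x_t$ and $y_t$ attain

$$
\alpha_t=\max_{x\in\Delta_m}\min_{s<t}\langle x,Ay_s\rangle,\qquad
\beta_t=\min_{y\in\Delta_n}\max_{s<t}\langle x_s,Ay\rangle .
$$

Put $K=N+1$. By the minimax theorem, some convex combination $\hat y$ of $y_1,\dots,y_N$ has $\max_i(A\hat y)(i)=\alpha_K$. Likewise, some convex combination $\hat x$ of $x_1,\dots,x_N$ has $\min_j(A^\top\hat x)(j)=\beta_K$. Both can be computed from the feedback, and their gap is $\alpha_K-\beta_K$.

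The sequence $\alpha_t$ is nonincreasing and $\beta_t$ is nondecreasing. For $s,t\in[K]$, the payoff $\langle x_s,Ay_t\rangle$ is therefore at least $\alpha_K$ if $s>t$, and at most $\beta_K$ if $s<t$. Hence

$$
\sum_{s\ne t}\frac{\langle x_s,Ay_t\rangle}{s-t}\ge(\alpha_K-\beta_K)\sum_{l=1}^{K}\frac{K-l}{l}\ge(\alpha_K-\beta_K)\,K\log(1+N/2).
$$

Hilbert's inequality states that the matrix with entries $1/(s-t)$ and zero diagonal has operator norm at most $\pi$ (Montgomery and Vaughan, 1974). Each $\langle x_s,Ay_t\rangle=\langle P^\top x_s,Q^\top y_t\rangle$ is an inner product of vectors of norm at most one. Applying Hilbert's inequality in each feature coordinate, and then Cauchy–Schwarz, bounds the left-hand side by $\pi K$. ∎

### 6.2 A bound independent of the larger action set

In Algorithm 1, the $x$-player best responds to a prediction, and the $y$-player uses damped exponential weights. The error tolerance doubles after a rejection and halves after an acceptance. Each tolerance has its own model, so that Lemma 3 can be applied to it separately.

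> **Algorithm 1**
>
> Set $w=h=\mathbf 1/n$, $l=0$, and $M_j=0$ for all $j\in\mathbb Z$. Repeat:
>
> 1. Put $\tau=2^l$ and $M=M_l$. Query $(e_1,w)$.
> 2. Find a saddle point $(x,y)$ of $\langle x,Aw+M(y-w)\rangle+16\,\mathrm{KL}(y,w)$, maximizing over $x\in\Delta_m$ and minimizing over $\{y\in\Delta_n:y\le2w\}$.
> 3. Query $(x,y)$. Define $w^+\in\Delta_n$ by $w^+(j)\propto w(j)\exp(-(A^\top x)(j)/16)$.
> 4. Test the inequality $(a^\top(A-M)b)^2\le\tau\|b\|_w^2$ on the pair $(x,y-w^+)$ and on all pairs $(e_i,y-w)$.
> 5. If a test fails, *reject*: pivot $M_l$ on one failing pair and increase $l$ by one.
> 6. Otherwise, *accept* $(x,y)$: set $(w,h)\leftarrow\mathsf{Damp}(w^+,h)$ and decrease $l$ by one.

The tests use only the feedback from Steps 1 and 3. One more query, of the form $(e_i,w^+)$, supplies the products needed for a pivot. Each iteration thus makes at most three queries.

**Lemma 6.** *Both regrets of every initial segment of the sequence of accepted pairs are $O(L_n)$. Moreover, there is an integer $l_0=O(L_n)$, depending only on $n$, such that the $s$-th pair is accepted within $6s+3l_0$ queries.*

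*Proof.* Consider an accepted iteration. Since $w^+\le\mathrm e^{1/8}w\le2w$, we can apply (9) with $D=16\,\mathrm{KL}$, $\ell=A^\top x$, and $\hat\ell=M^\top x$. By (7) with $\nu=2w$,

$$
D(w^+,y)\ge4\|y-w^+\|_w^2,\qquad D(y,w)\ge4\|y-w\|_w^2 .
$$

The first test gives

$$
\langle\ell-\hat\ell,y-w^+\rangle\le\sqrt\tau\,\|y-w^+\|_w\le\frac\tau{16}+4\|y-w^+\|_w^2 .
$$

Let $\Phi$ and $\Phi'$ be the potentials for a comparator $y^*$ before and after the iteration. Then (9) and Lemma 4 give

$$
\langle y-y^*,A^\top x\rangle\le16(\Phi-\Phi')+\frac\tau{16}-4\|y-w\|_w^2. \tag{10}
$$

The strategy $x$ is a best response to $Aw+M(y-w)$, which differs from $Ay$ by $(A-M)(y-w)$. The remaining tests therefore give, for every $x^*\in\Delta_m$,

$$
\langle x^*-x,Ay\rangle\le2\sqrt\tau\,\|y-w\|_w\le\frac\tau2+2\|y-w\|_w^2. \tag{11}
$$

Now stop after any number of iterations, and let $h$ and $l$ have their current values. Let $E_{\rm acc}$ and $E_{\rm rej}$ be the sums of $\tau$ over the accepted and rejected iterations. Let $E_{\rm mov}$ be the sum of $\|y-w\|_w^2$ over the accepted ones. By (10) and (11), the regrets of the accepted sequence satisfy

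$$
\mathsf{Reg}^x\le\frac{E_{\rm acc}}2+2E_{\rm mov},\qquad
\mathsf{Reg}^y\le32L_n-16(\|h\|_1-1)+\frac{E_{\rm acc}}{16}-4E_{\rm mov}. \tag{12}
$$

We next bound the tolerances. Every earlier $w$ is at most $h$, so $\|b\|_w\ge\|b\|_h$. Take the numbers $\chi_r$ from Lemma 3 with $\nu=h$. If $M_j$ has been pivoted at least $r$ times, part 1 of that lemma, applied to its first $r$ pivots, gives $2^j\le\chi_r$. Consequently,

$$
E_{\rm rej}\le\sum_{r\ge1}\ \sum_{j:\,2^j\le\chi_r}2^j\le2\sum_{r\ge1}\chi_r\le2\mathrm e\|h\|_1 .
$$

A rejection adds $\tau$ to the tolerance and an acceptance subtracts $\tau/2$. Hence

$$
0<2^l=1+E_{\rm rej}-E_{\rm acc}/2, \tag{13}
$$

which gives $E_{\rm acc}\le2+4\mathrm e\|h\|_1\le13\|h\|_1$.

The social regret is nonnegative. Adding the two bounds in (12) therefore yields

$$
8\|h\|_1+2E_{\rm mov}\le32L_n+16\le56L_n .
$$

Thus $\|h\|_1\le7L_n$, both $E_{\rm acc}$ and $E_{\rm mov}$ are $O(L_n)$, and (12) proves the first claim.

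Finally, $l$ is the number of rejections minus the number of acceptances. By (13), it never exceeds $l_0=\lceil\log_2(1+14\mathrm eL_n)\rceil$. The first $2s+l_0$ iterations therefore contain at least $s$ acceptances. ∎

### 6.3 A quadratic rate

Algorithm 2 regularizes both players and takes long steps. For pairs $z=(z^x,z^y)$ and a matrix $B$, define

$$
F_B(z)=(-Bz^y,\ B^\top z^x),\qquad
D(z,w)=\frac{\mathrm{KL}(z^x,w^x)}{L_m}+\frac{\mathrm{KL}(z^y,w^y)}{L_n}.
$$

Given $w$, $M$, and $\eta\ge0$, let $z(\eta)$ be the saddle point on $\Delta_m\times\Delta_n$ of

$$
\eta\Bigl(\langle x,Aw^y\rangle+\langle w^x,Ay\rangle+\langle x-w^x,M(y-w^y)\rangle\Bigr)-\frac{\mathrm{KL}(x,w^x)}{L_m}+\frac{\mathrm{KL}(y,w^y)}{L_n}.
$$

This function is strictly concave in $x$ and strictly convex in $y$, so the saddle point is unique. By uniqueness and compactness, $z(\eta)$ is continuous in $\eta$, and $z(0)=w$. Computing it requires only the feedback at $w$.

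> **Algorithm 2**
>
> Given an integer $J\ge1$, set $\rho=1/J$, $\lambda=J/(48L_mL_n)$, $M=0$, and $w=h=(\mathbf 1/m,\mathbf 1/n)$. Repeat until $J$ full steps have been accepted:
>
> 1. Query $w$. If $D(z(\lambda),w)\le\rho$, take $\eta=\lambda$ (a *full* step). Otherwise, take $\eta\in(0,\lambda)$ with $D(z(\eta),w)=\rho$ (a *short* step).
> 2. Query $z=z(\eta)$ and compute $\delta=\eta F_{A-M}(z-w)$.
> 3. Find a pair of strategies $p$ maximizing $\langle\delta,z-p\rangle$ subject to $D(p,z)\le\rho$.
> 4. If the maximum exceeds $\rho/2$, *reject*. Query $p$, and pivot $M$ on whichever of $(z^x-p^x,\,z^y-w^y)$ and $(z^x-w^x,\,z^y-p^y)$ has the larger absolute error.
> 5. Otherwise, *accept* $z$ with weight $\eta$. Let $w^+$ minimize $\langle\eta F_A(z),\cdot\rangle+D(\cdot,w)$, and set $(w,h)\leftarrow\mathsf{Damp}(w^+,h)$ separately for each player.
>
> Output the weighted average $\bar z$ of the accepted pairs.

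**Lemma 7.** *Algorithm 2 makes at most $54J$ queries, and $\mathsf{Gap}(\bar z)\le216\,L_mL_n/J^2$.*

*Proof.* We first analyze the accepted steps. Each of them satisfies

$$
\langle\delta,z-w^+\rangle-D(w^+,z)\le\rho/2. \tag{14}
$$

If $D(w^+,z)\le\rho$, this follows directly from acceptance. Otherwise, put $\theta=\rho/D(w^+,z)$. By convexity, $z+\theta(w^+-z)$ is feasible in Step 3. Hence $\langle\delta,z-w^+\rangle\le\rho/(2\theta)=D(w^+,z)/2$, which again gives (14).

Apply (9) with $\ell=\eta F_A(z)$ and $\hat\ell=\eta(F_A(w)+F_M(z-w))$, so that $\ell-\hat\ell=\delta$. For a comparator $z^*$, let $\bar\Phi$ be the sum of the two players' potentials, divided by $L_m$ and $L_n$ respectively. Initially $\bar\Phi\le4$. By (14) and Lemma 4,

$$
\eta\langle F_A(z),z-z^*\rangle\le\bar\Phi-\bar\Phi'+\rho/2-D(z,w).
$$

Stop at any time. Let $\Lambda$ be the total accepted weight and $J'$ the number of accepted short steps. The sum of the left-hand sides, maximized over $z^*$, is $\Lambda\,\mathsf{Gap}(\bar z)$, which we read as zero if nothing has been accepted. There are at most $J$ accepted full steps, and short steps have $D(z,w)=\rho$. Therefore

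$$
\Lambda\,\mathsf{Gap}(\bar z)+\frac{\|h^x\|_1-1}{L_m}+\frac{\|h^y\|_1-1}{L_n}+\frac{J'}{2J}\le\frac92. \tag{15}
$$

All four terms are nonnegative. Hence, at all times,

$$
J'\le9J,\qquad\|h^x\|_1\le6L_m,\qquad\|h^y\|_1\le6L_n .
$$

We next count the rejections. Suppose that $K\ge1$ have occurred. Let $\mu$ be the coordinatewise maximum of $w^x,z^x,p^x$ over those iterations, and define $\nu$ likewise for the $y$-player.

In each such iteration, $\mathrm{KL}(z^x,w^x)$ and $\mathrm{KL}(p^x,z^x)$ are at most $\rho L_m$. Applying (8) twice bounds all three vectors by $4w^x$ plus one nonnegative vector of mass at most $3\rho L_m$. Since every earlier $w^x$ is at most the current $h^x$, and likewise for $y$,

$$
\|\mu\|_1\le(24+3K\rho)L_m,\qquad\|\nu\|_1\le(24+3K\rho)L_n .
$$

In Step 4, the quantity $\langle\delta,z-p\rangle$ is $\eta$ times the difference of the errors of the two candidate pairs. The selected pair $(a,b)$ therefore has error $|\sigma|>\rho/(4\lambda)$. By (7), it also satisfies $\|a\|_\mu^2\le2\rho L_m$ and $\|b\|_\nu^2\le2\rho L_n$. Part 2 of Lemma 3 thus applies with $\tau=1/(8\lambda\sqrt{L_mL_n})$ and gives

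$$
K\le8\lambda L_mL_n(24+3K\rho)=4J+K/2 .
$$

So $K\le8J$. The algorithm stops within $J+9J+8J=18J$ iterations, each with at most three queries. At that point $\Lambda\ge J\lambda$, and (15) gives the stated gap. ∎

### 6.4 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Lemma 5 gives the first term. For the second, average the first $\lfloor(N-3l_0)/6\rfloor$ pairs accepted by Algorithm 1. By Lemma 6, the gap is $O(L_n/N)$ when $N\ge6l_0+12$. For the third, use Lemma 7 with $J=\lfloor N/54\rfloor$ when $N\ge54$.

For smaller $N$, the corresponding term is $\Omega(1)$, and it suffices to output the first query, whose gap is at most $2$. All these outputs are known pairs. We run the algorithm with the smallest bound.

The lower bound is Proposition 1 with $k=N+1$, combined with (3). ∎

*Proof of Corollary 2.* The upper bound follows from the third term in Theorem 2. For the lower bound, let $c<1$ and $N=\lfloor c\log d/\sqrt\varepsilon\rfloor$. For large $d$, we have $N\ge1$, $(N+1)^4\le d$, and

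$$
\varepsilon\log(N+1)\le\varepsilon\log\log d+\varepsilon\log(1/\varepsilon)\le2c .
$$

All three terms in Theorem 2 are then at least $\varepsilon/(2c)$. Hence $G_N(d,d)>\varepsilon$ if $c$ is small enough. ∎

## 7 Proofs of Theorems 1 and 3

This section turns the query algorithms into learning dynamics. Playing a query directly could cost constant regret, so the players mix it with small weight into a pair whose feedback they already know. Cai et al. (2025) use linearity in a similar way to convert average-iterate guarantees into last-iterate guarantees.

**Lemma 8.** *Suppose that, for each $t\ge2$, a deterministic query algorithm names a known pair $\hat z_t$ after $t-1$ queries. Let $\hat z_1$ be its first query. Then there is a deterministic learning dynamic whose individual regrets, at every horizon, exceed those of the sequence $(\hat z_t)$ by at most $10$.*

*Proof.* Let $\tilde z_t$ be the $t$-th query. In round $t$, play

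$$
(1-t^{-2})\hat z_t+t^{-2}\tilde z_t .
$$

By linearity, the players recover the feedback at $\tilde z_t$ and can continue the query algorithm. Each strategy is within $2t^{-2}$ in $\ell_1$-norm of the corresponding strategy in $\hat z_t$. Each regret summand therefore changes by at most $6t^{-2}$, and $\sum_t6t^{-2}<10$. ∎

*Proof of Theorem 3.* As $m=n\to\infty$ with $k$ fixed, $\varphi(k)$ tends to $\pi/(\log(k+1)+\pi)$. Proposition 1 with $k=N+1$ and with $k=T$ gives the two lower bounds.

Lemma 5 gives the upper bound on $G_N$. Applying Lemma 8 to its outputs bounds each individual regret, and also the social regret, by

$$
22+\sum_{t=2}^T\frac{\pi}{\log((t+1)/2)}=(\pi+o(1))\frac T{\log T}. \tag{16}
$$

This completes the proof. ∎

*Proof of Theorem 1.* Since $R_T^{\rm soc}\le2R_T$, it suffices to bound $R_T$ from above and $R_T^{\rm soc}$ from below. The upper bound $O(T/\log(T+1))$ is (16).

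For the upper bound $O(L_n)$, run Algorithm 1. Let $\hat z_t$ be its $s$-th accepted pair when $3l_0+6s<t\le3l_0+6s+6$, and its first query when $t\le3l_0+6$. By Lemma 6, these pairs are known in time. The complete blocks of six rounds contribute six times the regret of an initial segment of accepted pairs. The other rounds contribute at most $2(3l_0+12)$. Lemma 8 now gives regret $O(L_n)$.

For the remaining upper bound, run the algorithm of Theorem 2 with budgets $N=1,2,4,\dots$ in succession, padding each run to exactly $N$ queries. Let $\hat z_t$ be the output of the last run completed within $t-1$ queries. Its budget exceeds $t/4$. Writing $L=L_mL_n$, we have

$$
\mathsf{Gap}(\hat z_t)=O\left(\min\left\{\frac1{\log(t+1)},\frac L{t^2}\right\}\right).
$$

Splitting the sum at $t_0=\lceil\sqrt{L\log(2+L)}\rceil$ gives

$$
\sum_{t\ge1}\mathsf{Gap}(\hat z_t)=O\left(\frac{t_0}{\log(t_0+1)}+\frac L{t_0}\right)=O\left(\sqrt{\frac L{\log(2+L)}}\right).
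$$

Since $\log(2+L)=\Theta(\log\log(mn))$, Lemma 8 completes the upper bound.

We turn to the lower bound. If $n$ is below an absolute constant, the claim follows from Proposition 1 with $k=1$, since $\varphi(1)=\Omega(1)$ and $\Psi\le L_n$. Otherwise, put

$$
\theta=\log(2+L_n),\qquad\psi=\min\Bigl\{\sqrt{L_mL_n/\theta},\ L_n\Bigr\},\qquad k_0=\lfloor\psi\theta\rfloor .
$$

Then $\psi=\Omega(\Psi(m,n))$ and $L_n\le\psi\theta\le L_n\theta$. For large $n$, it follows that $1\le k_0\le n^{1/4}$ and $\log(k_0+1)/k_0=O(1/\psi)$.

Take $k=\min\{T,k_0\}$. Both $1/L_n$ and $k/(L_mL_n)$ are at most $1/\psi$, so (3) gives

$$
\frac1{k\varphi(k)}=O\left(\frac{\log(k+1)}k+\frac1\psi\right)=O\left(\frac{\log(T+1)}T+\frac1\psi\right).
$$

Proposition 1 completes the proof. ∎

*Proof of Corollary 1.* The preceding proof gives a dynamic, independent of $T$, whose regrets on $\mathcal H_{m,n}$ are at most $C\Psi$ at every horizon, for an absolute constant $C$. Extend it arbitrarily to histories that are inconsistent with this class.

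Use phases $\gamma=1,2,4,\dots$ as long as $\gamma\Psi\le\sqrt{L_mL_n}$. In phase $\gamma$, restart the dynamic on $A/\gamma$ by rescaling the feedback. End the phase when either player's regret on $A$ within the phase exceeds $C\gamma\Psi$, an event the players can observe. Each phase costs at most $C\gamma\Psi+2$, and a phase with $\gamma\ge\gamma_2(A)$ never ends.

If all phases end, switch to optimistic Hedge, whose regrets are $O(\sqrt{L_mL_n})$ on every matrix in $[-1,1]^{m\times n}$ (Tsuchiya, 2025). This happens only if $\max\{1,2\gamma_2(A)\}\Psi>\sqrt{L_mL_n}$. Regret is subadditive over phases and $\Psi=\Omega(1)$, so summing the geometric series proves the claim. ∎

## 8 Discussion

This section gives a consequence for lower bounds in general games and describes what remains open.

**How complex must a hard game be?** By Corollary 1, a matrix that forces regret $\Omega(\sqrt{\log m\log n})$ on our dynamic must satisfy

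$$
1+\gamma_2(A)=\Omega\left(\max\left\{\sqrt{\log\log(mn)},\ \sqrt{\frac{\log m}{\log n}}\right\}\right).
$$

Tsuchiya (2026) uses two constructions, one for square games and one for unbalanced games. With $k$ rounds, their norms are $O(\log(k+1))$ and at most $\sqrt k$, respectively. The display shows that this jump is unavoidable. When $n$ is polylogarithmic in $m$ and $k=\Theta(\log m)$, every construction attaining the lower bound needs norm $k^{1/2-o(1)}$.

**Open problems.** Our dynamics use the full power of the model: both players see the common history, and the feedback is exact. We do not know whether uncoupled dynamics attain the bound of Theorem 1, or how much numerical precision is necessary. Our lower bounds build the matrix from the players' choices and therefore cover only deterministic dynamics. We leave the randomized minimax regret for games with hidden features open.

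## References

- B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme (2013). A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*.
- A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire (2017). Corralling a band of bandit algorithms. *COLT*.
- A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson (2023). Online learning and solving infinite games with an ERM oracle. arXiv:2307.01689.
- Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng (2025). From average-iterate to last-iterate convergence in games: A reduction and its applications. *NeurIPS*.
- M. T. Chu, R. E. Funderlic, and G. H. Golub (1995). A rank-one reduction formula and its applications to matrix factorizations. *SIAM Review*.
- D. J. Foster, A. Rakhlin, and K. Sridharan (2017). ZigZag: A new approach to adaptive online learning. arXiv:1704.04010.
- S. Hanneke, R. Livni, and S. Moran (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. arXiv:2102.01646.
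- G. H. Hardy, J. E. Littlewood, and G. Pólya (1952). *Inequalities*, second edition. Cambridge University Press.
- E. Hazan, T. Koren, R. Livni, and Y. Mansour (2016). Online learning with low rank experts. arXiv:1603.06352.
- I. Karmarkar, L. O'Carroll, and A. Sidford (2025). Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426.
- I. Karmarkar, L. O'Carroll, and A. Sidford (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- G. Kornowski and O. Shamir (2026). The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
- R. Mathias (1993). The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*.
- H. L. Montgomery and R. C. Vaughan (1974). Hilbert's inequality. *Journal of the London Mathematical Society*.
- A. Nemirovski (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*.
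- A. Rakhlin and K. Sridharan (2013). Optimization, learning, and games with predictable sequences. *NeurIPS*.
- V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire (2015). Fast convergence of regularized learning in games. arXiv:1507.00407.
- T. Tsuchiya (2025). Tight regret upper and lower bounds for optimistic Hedge in two-player zero-sum games. arXiv:2510.11691.
- T. Tsuchiya (2026). Optimal regret lower bounds in matrix games. arXiv:2611.31149 (also titled *Minimax optimal regret in matrix games*).
- W. Wu and C. Fang (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
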